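\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\def\real{\mathbb{R}}
\def\bs{\boldsymbol}
\def\mc{\mathcal}
\def\one{\bs 1}
\DeclareMathOperator{\dist}{dist}
\newcommand\bit[1]{\textit{\textbf{#1}}}
\newcommand\pf{\noindent{\bf Proof. }}
\newcommand\oprocend{\hfill$\square$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}

\title{A Universal Realization of Unanimous Decision-Making\\ on Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saturated opinion dynamics are designed to turn deadlock into a unanimous decision when the social effort $u$ exceeds $1$. The range of efforts for which they are known to do so depends on the network. We ask whether one model can work for all networks and all efforts. We consider the models in which each agent relaxes toward a symmetric, monotone, affine-equivariant mean of the saturated opinions of its neighbors. Up to a choice of units, exactly one of them reaches unanimity from almost every initial condition, on every connected undirected graph and for every $u>1$. Its mean is the midrange and its sigmoid is $2z/(1+\sqrt{1+4z^2})$. We bound its decision time and show that it tolerates small preferences, with constants that depend on the graph only through the diameter. If there are no opposing preferences, one informed agent with preference at least $u-1$ determines the decision, wherever it is located, and no smaller constant works for all graphs. No model in the class works on all strongly connected directed graphs.
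\end{abstract}

\section{Introduction}

A honeybee swarm that chooses between two nest sites has to end in agreement. Population-level models attribute this ability to a pitchfork bifurcation: as the social effort grows, deadlock loses stability and two decision states take over~\cite{Seeley,Pais}. To reproduce this behavior in an engineered group, one needs a rule for the individual agents, and one often has to choose it without knowing the network.

Franci, Srivastava and Leonard~\cite{FSL} formulated this as a realization problem and proposed the dynamics
\begin{equation}\label{eq:fsl}
\dot x_i=-d_ix_i+u\sum_j a_{ij}S(x_j)+\alpha_i ,
\end{equation}
where $a_{ij}$ are the link weights, $d_i=\sum_ja_{ij}$, $S$ is a sigmoid, $u$ is the social effort and $\alpha_i$ is a preference. For $\bs\alpha=0$ they showed that almost all trajectories reach a unanimous decision if $u-1$ is positive and small. How small depends on the graph. They left open the role of the topology and of the location of the informed agents.

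Later work has described this dependence on the graph without removing it. Gray \emph{et al.}~\cite{Gray} obtained unanimity for every $u>1$ on the complete graph. For undirected graphs, Fontan and Altafini~\cite{FA} showed that no further equilibria appear as long as $u\lambda_2<1$, where $\lambda_2$ is the second largest eigenvalue of the normalized adjacency matrix; see also~\cite{Couthures}. This window closes with the spectral gap. The local bifurcation theory has been extended to richer models~\cite{BFL} and to graphon limits~\cite{Xing}. Synchronization can also be enforced by adaptive gains~\cite{DeLellis}, at the price of extra states and of gains that grow to network-dependent values.

Two classical obstructions suggest that a fixed rule cannot work on every network. A boundary between two opinions can be trapped at a bottleneck, as in Matano's dumbbell domains~\cite{Matano}. Even on a chain, it can be pinned by the discreteness of the agents~\cite{Keener}. In this paper we show that, within a natural class containing the normalized form of~\eqref{eq:fsl}, each obstruction can be removed in exactly one way, and that on undirected graphs there is no other obstruction.

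We make three contributions. First, we let each agent average only the largest and the smallest opinion that it perceives, through the sigmoid $S_*(z)=2z/(1+\sqrt{1+4z^2})$. We prove almost global convergence to unanimity on every connected undirected graph and for every $u>1$ (Theorem~\ref{thm:main}). The theorem bounds the decision time and allows small conflicting preferences. Its constants depend on $u$ and on the diameter, but not on the number of agents, the degrees or the spectral gap.

Second, we prove that no other choice of mean and sigmoid has this property (Theorem~\ref{thm:unique}). Any other mean fails on some tree at every effort above $1$, and any other sigmoid fails on a path of eight agents at some arbitrarily large efforts. Third, we show that in the absence of opposing preferences a single agent with $\alpha_i\ge u-1$ leads the new dynamics on every connected undirected graph, from any location and any initial state (Theorem~\ref{thm:leader}).

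Several ingredients come from other fields. The midrange rule is used in approximate agreement~\cite{CFN}, and it defines the graph infinity Laplacian of tug-of-war games~\cite{PSSW}; comparison with cones~\cite{CEG} is a standard tool for that operator. On a chain, the equilibria for $S_*$ are orbits of McMillan's integrable map~\cite{McMillan}; see~\cite{Suris} for a classification of maps of this type by their integrals. Exceptional chains with a continuum of standing fronts, and hence without pinning, are well known~\cite{CB,BOP}. Our slope bound is a discrete relative of Modica's estimate~\cite{Modica}, proved by a two-point barrier as in~\cite{AC}. The comparison of a trajectory with time shifts of another goes back to Hirsch~\cite{Hirsch}. The conclusion resembles the absence of stable patterns in convex domains~\cite{CH,Matano}, but it needs no analogue of convexity. We are not aware of earlier work that combines the midrange with McMillan's nonlinearity.

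The class of models is defined in \S\ref{sec:model}, and \S\ref{sec:review} collects the tools. We prove convergence in \S\ref{sec:main}, uniqueness in \S\ref{sec:unique}, and the result on a single informed agent in \S\ref{sec:leader}. Open questions are discussed in \S\ref{sec:conclusions}.

\section{Universal realizations of collective decision-making}\label{sec:model}

Unless stated otherwise, $N\ge2$ agents occupy the vertices of a connected undirected graph without loops. We write $j\sim i$ for adjacency, $d_i$ for the degree and $\ell$ for the diameter. Inequalities between vectors are entrywise, $\bs p\ll\bs q$ means $p_i<q_i$ for all $i$, $\one$ is the vector of ones, and $\|\cdot\|$ is the maximum norm.

A \emph{sigmoid} is a smooth odd function $S$ with $S'>0$ on $\real$, $S''<0$ on $(0,\infty)$, $S'(0)=1$ and $S(+\infty)=1$. The last two conditions fix the units of effort and opinion. As in~\cite{Gray}, we put no conditions on higher derivatives. For $u>1$, we denote by $y$ the positive solution of $y=uS(y)$.

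A \emph{mean} is a family $M$ of functions $M_k:\real^k\to\real$, $k\ge1$, such that
\begin{enumerate}
\item $M_k$ is invariant under permutations of its arguments (symmetric);
\item $M_k$ is nondecreasing in each argument (monotone);
\item $M_k(a\bs m+b\one)=aM_k(\bs m)+b$ for all $a,b\in\real$ (affine-equivariant).
\end{enumerate}
Examples are the arithmetic mean, the median, trimmed means, and the \emph{midrange} $\frac12(\max_jm_j+\min_jm_j)$. The axioms force $M_1(m)=m$ and $M_2(m,m')=(m+m')/2$, so all means agree on paths and rings.

Each pair $(M,S)$ defines the opinion dynamics
\begin{equation}\label{eq:general}
\dot x_i=-x_i+\Psi_i(\bs x),\qquad \Psi_i(\bs x)=u\,M_{d_i}\big(S(x_j):j\sim i\big)+\alpha_i .
\end{equation}
They are called \emph{uninformed} if $\bs\alpha=0$. For the arithmetic mean, multiplying the $i$-th right-hand side by $d_i$ gives~\eqref{eq:fsl} with unit weights and rescaled preferences.

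We call $(M,S)$ a \emph{universal realization} if, on every connected undirected graph and for every $u>1$, Lebesgue-almost every trajectory of the uninformed dynamics converges to $y\one$ or to $-y\one$. We say that the dynamics \emph{split} if there is a forward invariant box $\{\bs p\le\bs x\le\bs q\}$ with $\bs p\ll\bs q$ and with $p_i>0>q_j$ for some $i,j$. An open set of initial conditions then leads to permanent disagreement. Invariance of a box is unaffected by the factors $d_i$, so our examples of splitting apply to~\eqref{eq:fsl} as well.

Our candidate is the \emph{midrange opinion dynamics}
\begin{equation}\label{eq:mid}
\dot x_i=-x_i+\frac u2\Big(\max_{j\sim i}S_*(x_j)+\min_{j\sim i}S_*(x_j)\Big)+\alpha_i,
\qquad S_*(z)=\frac{2z}{1+\sqrt{1+4z^2}} .
\end{equation}
The inverse of $S_*$ is $m\mapsto m/(1-m^2)$, which shows that $S_*$ is a sigmoid. Each agent has one state and uses no information about the graph.

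\begin{example}\rm
For $u>2$, the uninformed ring of six agents has the equilibrium $(0,z,z,0,-z,-z)$, where $z=\frac u2S(z)>0$. The Perron eigenvector of the linearization takes one value at the neutral agents and another at the rest. It follows that the equilibrium is stable if $\frac12u(u+1)S'(z)<1$ and unstable if the inequality is reversed. For $S=\tanh$ the left-hand side tends to $0$ as $u\to\infty$. For $S=S_*$ it equals $(u+1)/(u-1)$, which approaches the stability boundary but never reaches it. \oprocend
\end{example}

\section{A review of monotone systems and of the McMillan map}\label{sec:review}

\subsection{Comparison}

A mean is $1$-Lipschitz, so $\bs\Psi$ is globally Lipschitz and order preserving. Picard iteration of
\[
\bs x(t)=e^{-t}\bs x(0)+\int_0^te^{s-t}\bs\Psi(\bs x(s))\,ds
\]
gives the following standard facts about~\eqref{eq:general}.
\begin{itemize}
\item[(M1)] If $\bs x(0)\le\tilde{\bs x}(0)$, then each entry of $e^t(\tilde{\bs x}(t)-\bs x(t))$ is nonnegative and nondecreasing.
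\item[(M2)] If $\bs p$ is a \emph{subequilibrium}, that is, $\bs\Psi(\bs p)\ge\bs p$, then $\{\bs x\ge\bs p\}$ is forward invariant. If $\bs q$ is a \emph{superequilibrium}, that is, $\bs\Psi(\bs q)\le\bs q$, then $\{\bs x\le\bs q\}$ is forward invariant.
\item[(M3)] $\max_ix_i$ stays below the solution of $\dot z=-z+uS(z)+\max_i\alpha_i$ with the same initial value. The symmetric statement holds for $\min_ix_i$.
\end{itemize}
For $u>1$, concavity gives $uS'(y)<1$. We fix $y_1\in(y/2,y)$ with
\[
\rho:=uS'(y_1)<1,
\]
so that $uS$ is $\rho$-Lipschitz on $[y_1,\infty)$ and on $(-\infty,-y_1]$. This yields one more fact.
\begin{itemize}
\item[(M4)] If $y_1\one$ is a subequilibrium, then $\bs\Psi$ is a $\rho$-contraction of $\{\bs x\ge y_1\one\}$. This set then contains exactly one equilibrium, to which all its trajectories converge at the exponential rate $1-\rho$.
\end{itemize}
The vector field in~\eqref{eq:mid} need not be differentiable, and an agent may ignore most of its neighbors. The generic convergence theorem for strongly monotone flows~\cite{Hirsch}, used in~\cite{FSL}, is therefore not available, and we argue directly.

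\subsection{The separatrix of the McMillan map}

On an uninformed chain, the signals $m_r=S_*(x_r)$ at an equilibrium satisfy McMillan's recurrence $m_{r+1}+m_{r-1}=2m_r/(u(1-m_r^2))$. We need only the explicit form of its separatrix. For $u>1$, define $h>0$ by $u=\cosh^2h$. Then $y=u\tanh h=\sqrt{u(u-1)}$. Put
\[
Q_L(\theta)=\frac{\tanh(\theta+L)+\tanh(\theta-L)}{2}=\frac{\sinh2\theta}{\cosh2\theta+\cosh2L},
\qquad X(\theta)=y\,Q_h(\theta).
\]
The function $X$ is an increasing diffeomorphism from $\real$ onto $(-y,y)$. The addition formula for $\tanh$ gives $X(\theta)=m/(1-m^2)$ with $m=\tanh h\,\tanh\theta$. Hence
\begin{equation}\label{eq:front}
uS_*(X(\theta))=y\tanh\theta,\qquad
X(\theta)=\frac u2\Big(S_*(X(\theta+h))+S_*(X(\theta-h))\Big).
\end{equation}
Thus $x_r=X(\phi+hr)$ is an equilibrium of the infinite chain for every real $\phi$.

\section{Analysis of the midrange opinion dynamics}\label{sec:main}

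Let $\mc D^+=\{\bs x:\min_ix_i>y/2\}$ and $\mc D^-=-\mc D^+$. We call a state \emph{undecided} if it belongs to neither set.

\begin{theorem}[\bit{Unanimity on every connected undirected graph}]\label{thm:main}
Consider~\eqref{eq:mid} on a connected undirected graph of diameter $\ell$. If $0<u\le1$ and $\bs\alpha=0$, the origin is globally asymptotically stable. If $u>1$, there are $\alpha_0,C>0$, depending only on $u$ and $\ell$, such that the following is true whenever $\|\bs\alpha\|\le\alpha_0$.
\begin{enumerate}
\item The sets $\mc D^\pm$ are forward invariant. Their trajectories converge to exponentially stable equilibria $\bs x^\pm\in\mc D^\pm$, and $\|\bs x^\pm\mp y\one\|\le\|\bs\alpha\|/(1-\rho)$.
\item There is a nondecreasing $1$-Lipschitz function $\sigma:\real^N\to\real$, with $\sigma(\bs x+c\one)=\sigma(\bs x)+c$, such that $\bs x(t)\to\bs x^\pm$ if and only if $\pm\sigma(\bs x(0))>0$. In particular, the two basins form an open dense set of full measure.
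\item If $\sigma(\bs x(0))\neq0$, the trajectory enters $\mc D^+\cup\mc D^-$ by the time
\[
C\Big(1+\log(1+\|\bs x(0)\|)+\log^+\frac1{|\sigma(\bs x(0))|}\Big).
\]
\end{enumerate}
In particular, the midrange and $S_*$ form a universal realization.
\end{theorem}

Other equilibria may exist, but they all lie on the Lipschitz hypersurface $\{\sigma=0\}$. The proof has three steps. A trajectory that remains undecided first moves away from the values $\pm y$. It then becomes strictly less steep than the front~\eqref{eq:front} along every edge. Finally, two ordered trajectories with this property separate exponentially, so they cannot both remain undecided.

For $u\le1$ the assertion follows from (M3). From now on $u>1$ and $S=S_*$. All constants depend only on $u$ and $\ell$, and we decrease $\alpha_0\le1$ finitely many times.

\subsection{The decision states}

Choose $\alpha_0$ smaller than the minimum of $uS(z)-z$ over $[y/2,y_1]$. By (M3), $\mc D^+$ is forward invariant and its trajectories enter $\{\bs x\ge y_1\one\}$. By (M4), they converge to an equilibrium $\bs x^+$. Since $\bs x^+\ge\bs\Psi(y_1\one)\gg y_1\one$, it is exponentially stable. From $\bs\Psi(y\one)=y\one+\bs\alpha$ we get $\|\bs x^+-y\one\|\le\rho\|\bs x^+-y\one\|+\|\bs\alpha\|$. The argument for $\mc D^-$ is symmetric. This proves (i).

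In particular, a trajectory that is undecided at time $T$ is undecided throughout $[0,T]$.

\begin{lemma}[\bit{Confinement}]\label{lem:confine}
There are constants $\gamma\in(0,y)$ and $C$ such that, if $\|\bs x(0)\|\le R$ and $\bs x(T)$ is undecided, then $\|\bs x(t)\|\le y-\gamma$ for $t_1\le t\le T$, where $t_1=C+\log(1+R)$.
\end{lemma}

\pf
Put $\beta=\min\{1,\frac u2S'(2y)\}$ and $\gamma=y\beta^\ell/(4e\,\ell!)$, and require $2\alpha_0\le y+\gamma-uS(y+\gamma)$. For $t\ge\log(1+R)$ we have $\|\bs x(t)\|\le u+2$. By (M3), after a further bounded time we have $\|\bs x(t)\|\le y+\gamma$ for good. From then on, $z_i=y+\gamma-x_i$ is nonnegative and
\[
\dot z_i\ge-z_i+\frac u2\Big(S(y+\gamma)-\min_{k\sim i}S(x_k)\Big)\ge-z_i+\beta z_j\qquad\text{for every }j\sim i.
\]
Let $t\le T$ be at least one time unit later. Since $\bs x(t-1)$ is undecided, some agent $j$ has $z_j(t-1)\ge y/2$. Integrating the inequality along a shortest path from $j$ to $i$, of length $r\le\ell$, gives
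\[
z_i(t)\ge e^{-1}\frac{\beta^r}{r!}\,\frac y2\ge2\gamma .
\]
Hence $x_i(t)\le y-\gamma$. The lower bound is symmetric. \oprocend

\subsection{Phase variables and the slope bound}

For $\|\bs x\|<y$, define \emph{phases} by $x_i=X(\theta_i)$. Lemma~\ref{lem:confine} says that $|\theta_i|\le\Theta:=X^{-1}(y-\gamma)$ on $[t_1,T]$. Let
\[
a_i=\min_{j\sim i}\theta_j-\theta_i,\qquad b_i=\max_{j\sim i}\theta_j-\theta_i .
\]
By~\eqref{eq:front}, the dynamics become $\dot\theta_i=G(\theta_i,a_i,b_i,\alpha_i)$, where
\[
G(\theta,a,b,\alpha)=\frac{\frac12\tanh(\theta+a)+\frac12\tanh(\theta+b)-Q_h(\theta)+\alpha/y}{Q_h'(\theta)} .
\]
Clearly $G_a>0$ and $G_b>0$. The special form of $S_*$ enters through the next lemma.

\begin{lemma}[\bit{Shifts of the phase}]\label{lem:G}
The function $G$ has the following properties.
\begin{enumerate}
\item For $L\ge h$, the function $\theta\mapsto G(\theta,-L,L,0)$ is nonincreasing.
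\item If $|a|<h$, $|b|<h$ and $G(\theta,a,b,0)=0$, then $G_\theta(\theta,a,b,0)>0$.
\end{enumerate}
\end{lemma}

\pf
Write $c_s=\cosh2s$. Then $Q_h'(\theta)=2(1+c_hc_\theta)/(c_\theta+c_h)^2$, so
\[
G(\theta,-L,L,0)=\frac{Q_L(\theta)-Q_h(\theta)}{Q_h'(\theta)}
=-\frac{c_L-c_h}{2}\cdot\frac{\sinh2\theta}{1+c_hc_\theta}\cdot\frac{c_\theta+c_h}{c_\theta+c_L}.
\]
The middle factor has derivative $2(c_\theta+c_h)/(1+c_hc_\theta)^2>0$. For $\theta\ge0$, the last two factors are thus nonnegative and nondecreasing. The product is odd in $\theta$, which proves (i).

For (ii), write $\tau_s=\tanh(\theta+s)$. The hypotheses give $\tau_a+\tau_b=\tau_h+\tau_{-h}$ and $|\tau_a-\tau_b|<\tau_h-\tau_{-h}$. Since $\tanh'=1-\tanh^2$ and the numerator of $G$ vanishes,
\[
2Q_h'(\theta)\,G_\theta=\tau_h^2+\tau_{-h}^2-\tau_a^2-\tau_b^2
=\tfrac12\big((\tau_h-\tau_{-h})^2-(\tau_a-\tau_b)^2\big)>0 .
\]
\oprocend

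\begin{lemma}[\bit{Slope bound}]\label{lem:slope}
There are constants $\delta\in(0,h)$ and $C$ such that, under the hypotheses of Lemma~\ref{lem:confine},
\[
|\theta_i(t)-\theta_j(t)|\le h-\delta\qquad\text{for all }j\sim i\text{ and }t_2\le t\le T,
\]
where $t_2=t_1+C$.
\end{lemma}

\pf
Put $L_0=2\Theta+2h$. Choose $0<k_1\le k_2$ such that $G_a,G_b\in[k_1,k_2]$ for $|\theta|\le\Theta$ and $|a|,|b|\le L_0$. Define $0<\delta_1<\dots<\delta_{\ell+1}=h$ by $k_1\delta_{r+1}=2k_2\delta_r$, and let $\nu=k_2\delta_1/2$. Require $\alpha_0\le\nu\min_{|\theta|\le\Theta}X'(\theta)$, so that a preference changes $G$ by at most $\nu$. For $0\le r\le\ell+1$, set
\[
L(t)=\max\Big\{h,\;L_0-\frac\nu\ell(t-t_1)\Big\},\qquad \omega_r(t)=\sum_{n=1}^r\big(L(t)-\delta_n\big).
\]
Then $\omega_0=0$ and $\omega_r$ is nondecreasing in $r$. We claim that
\begin{equation}\label{eq:twopoint}
\theta_j(t)-\theta_i(t)<\omega_{\dist(i,j)}(t)\qquad\text{for all }i\ne j\text{ and }t\in[t_1,T].
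\end{equation}
This holds at $t_1$, because $\omega_1(t_1)>2\Theta$. Suppose that it first fails at time $t$, for a pair $(i,j)$ at distance $r\in\{1,\dots,\ell\}$.

Every neighbor of $j$ is within distance $r+1$ of $i$, and at least one is at distance $r-1$. Since $\theta_j=\theta_i+\omega_r$, we obtain
\[
b_j\le\omega_{r+1}-\omega_r=L-\delta_{r+1},\qquad a_j\le\omega_{r-1}-\omega_r=-L+\delta_r .
\]
This is where the midrange matters: the number of neighbors on each side plays no role. It follows that
\[
\dot\theta_j\le G(\theta_j,-L,L,0)+k_2\delta_r-k_1\delta_{r+1}+\nu\le G(\theta_j,-L,L,0)-\nu .
\]
In the same way, $a_i\ge-L+\delta_{r+1}$ and $b_i\ge L-\delta_r$, so $\dot\theta_i\ge G(\theta_i,-L,L,0)+\nu$. As $\theta_j\ge\theta_i$ and $L\ge h$, Lemma~\ref{lem:G}(i) gives $\dot\theta_j-\dot\theta_i\le-2\nu$. But $\omega_r$ decreases at rate at most $\nu$, so~\eqref{eq:twopoint} must have failed before $t$. This contradiction proves the claim.

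After the bounded time $\ell(L_0-h)/\nu$ we have $L=h$. The case $r=1$ of~\eqref{eq:twopoint} then gives the lemma with $\delta=\delta_1$. \oprocend

\subsection{Separation of ordered trajectories}

Consider the compact set
\[
K=\{(\theta,a,b,\alpha):|\theta|\le\Theta,\ |a|,|b|\le h-\delta,\ |\alpha|\le\alpha_0\}.
\]
By Lemma~\ref{lem:G}(ii), the continuous function $\max\{|G|,G_\theta\}$ is positive on $K\cap\{\alpha=0\}$. After decreasing $\alpha_0$, it exceeds some constant $2\eta>0$ on $K$. Put $\kappa=\min\{2\eta,\eta/(2\Theta)\}$. For $(\theta,a,b,\alpha)\in K$ and $0\le g\le\Theta-\theta$, we then have
\begin{equation}\label{eq:expand}
|G(\theta,a,b,\alpha)|\le\eta\quad\Longrightarrow\quad G(\theta+g,a,b,\alpha)\ge G(\theta,a,b,\alpha)+\kappa g .
\end{equation}
Indeed, as $g$ increases, $G$ grows at rate at least $\kappa$ until it reaches $2\eta$. It cannot fall below $2\eta$ afterwards, and $\kappa g\le\eta$.

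Inequality~\eqref{eq:expand} gives expansion only at agents that are almost at rest. We deal with moving agents by comparing one trajectory with a whole interval of time shifts of the other.

\begin{proposition}[\bit{Separation}]\label{prop:sep}
Let $\bs x$ and $\tilde{\bs x}$ be trajectories with $\|\bs x(0)\|,\|\tilde{\bs x}(0)\|\le R$ and $\tilde{\bs x}(0)\ge\bs x(0)+\epsilon\one$, where $0<\epsilon\le1$. If both are undecided at time $T$, then
\[
T\le C\big(1+\log(1+R)+\log(1/\epsilon)\big).
\]
\end{proposition}

\pf
By Lemmas~\ref{lem:confine} and~\ref{lem:slope}, the arguments of $G$ along both trajectories lie in $K$ during $[t_2,T]$. Let $B>0$ bound $|G|$ on $K$. Define
\[
T_2=\frac{4\Theta}{\eta},\qquad
c_0=\frac\eta8\,e^{-T_2}\,\frac{\min X'}{\max X'},\qquad
T_1=\frac2\kappa\log\frac{2\eta}{c_0},\qquad
\chi=\min\Big\{1,\frac{2c_0}B\Big\},
\]
with the extrema of $X'$ taken over $[-\Theta,\Theta]$. Write
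\[
\Gamma_i(t,s)=\tilde\theta_i(t)-\theta_i(t+s).
\]
Call a pair $(t,\tau)$ \emph{good} if $t_2+T_2\le t\le T-T_2$, if $0<\tau\le T_2$, and if $\Gamma_i(t,s)\ge c_0\tau$ for all $i$ and all $|s|\le\tau$.

Let $(t_0,\tau)$ be good, and suppose that $t^*:=t_0+T_1+T_2\le T-T_2$. In the first two steps we show that $(t^*,(1+\chi)\tau)$ is good.

\medskip\noindent\bit{Step 1: growth of the gap.}
Let $\lambda(t)=\min\{\eta,\frac12c_0e^{\kappa(t-t_0)/2}\}$. We claim that
\begin{equation}\label{eq:tent}
\Gamma_i(t,s)>\lambda(t)(\tau-|s|)\qquad\text{for all }i,\ |s|\le\tau\text{ and }t\in[t_0,t^*].
\end{equation}
This holds at $t_0$. Suppose that it first fails at time $t$, for some $(i,s)$, and put $g=\Gamma_i(t,s)=\lambda(t)(\tau-|s|)$. By (M1), applied to $\tilde{\bs x}$ and $\bs x(\cdot+s)$ from time $t_0$, we have $g>0$. Hence $|s|<\tau$.

The function $s'\mapsto\Gamma_i(t,s')+\lambda(t)|s'|$ thus has an interior minimum at $s$. This forces $|\dot\theta_i(t+s)|\le\lambda(t)\le\eta$. Moreover $\Gamma_j(t,s)\ge g$ for all $j$, with equality at $i$, so $\tilde a_i(t)\ge a_i(t+s)$ and $\tilde b_i(t)\ge b_i(t+s)$. Monotonicity of $G$ in $a$ and $b$, together with~\eqref{eq:expand}, gives
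\[
\partial_t\Gamma_i(t,s)\ge\kappa g .
\]
The right-hand side of~\eqref{eq:tent} has left derivative at most $\kappa g/2$. So~\eqref{eq:tent} failed before $t$, a contradiction.

Taking $s=0$ in~\eqref{eq:tent}, we get $\Gamma_i(t,0)>\eta\tau$ on the interval $J=[t_0+T_1,t^*]$. Since $\Gamma_i\le2\Theta$, this also shows that $(1+\chi)\tau\le2\tau<T_2$.

\medskip\noindent\bit{Step 2: enlargement of the interval of shifts.}
Fix $i$ and $|s|\le\tau$. Because $|\theta_i|\le\Theta$,
\[
\Big|\int_J\big(\theta_i(t+s)-\theta_i(t)\big)\,dt\Big|\le2\Theta\tau .
\]
The average of $\Gamma_i(\cdot,s)$ over $J$ is therefore at least $\eta\tau-2\Theta\tau/T_2=\eta\tau/2$. So $\Gamma_i(t,s)\ge\eta\tau/2$ at some $t\in J$. By (M1), the difference $\tilde x_i(t)-x_i(t+s)$ loses at most a factor $e^{T_2}$ during the rest of $J$. Converting back to phases gives
\[
\Gamma_i(t^*,s)\ge4c_0\tau\qquad\text{for all }i\text{ and }|s|\le\tau .
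\]
Since $|\dot\theta_i|\le B$, for $|s|\le(1+\chi)\tau$ we obtain $\Gamma_i(t^*,s)\ge4c_0\tau-B\chi\tau\ge c_0(1+\chi)\tau$. Thus $(t^*,(1+\chi)\tau)$ is good.

\medskip\noindent\bit{Step 3: iteration.}
We may assume $T\ge t_2+2T_2$. At $t_3=t_2+T_2$, (M1) gives $\tilde{\bs x}(t_3)-\bs x(t_3)\ge\epsilon e^{-t_3}\one$. As $X'$ and $\dot\theta_i$ are bounded, $(t_3,\tau_0)$ is good for $\tau_0=c\,\epsilon e^{-t_3}$ and a small constant $c>0$. Each application of Steps 1 and 2 takes time $T_1+T_2$ and multiplies $\tau$ by $1+\chi$. A good pair has $\tau\le T_2$, so there can be at most $n=\log(T_2/\tau_0)/\log(1+\chi)$ applications. Therefore
\[
T\le t_3+(n+1)(T_1+T_2)+T_2 .
\]
Since $t_3=C+\log(1+R)$, this is the stated bound. \oprocend

\subsection{Almost global convergence}

Let $\mc B^\pm$ be the set of initial states whose trajectories enter $\mc D^\pm$. These sets are open and disjoint, and by (i) they are the basins of $\bs x^\pm$. By (M1), $\mc B^+$ is closed under increasing the state, and $\mc B^-$ under decreasing it. Hence each line $\{\bs x-c\one:c\in\real\}$ consists of an open ray in $\mc B^+$, an open ray in $\mc B^-$, and a nonempty closed interval of states that remain undecided forever.

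By Proposition~\ref{prop:sep}, this interval is a single point, which we write as $\bs x-\sigma(\bs x)\one$. Then $\mc B^\pm=\{\pm\sigma>0\}$ and $\sigma(\bs x+c\one)=\sigma(\bs x)+c$. The function $\sigma$ is nondecreasing by the order property of $\mc B^+$, and these two facts make it $1$-Lipschitz. Its zero set meets each of the lines once, so it has empty interior and measure zero. This proves (ii).

For (iii), apply Proposition~\ref{prop:sep} to the trajectories from $\bs x(0)$ and $\bs x(0)-\sigma(\bs x(0))\one$, with $\epsilon=\min\{1,|\sigma(\bs x(0))|\}$. The second is never decided, and $|\sigma(\bs x(0))|\le\|\bs x(0)\|+y/2$. This completes the proof of Theorem~\ref{thm:main}. \oprocend

\section{Uniqueness of the universal realization}\label{sec:unique}

We now show that both choices made in~\eqref{eq:mid} are forced.

\begin{theorem}[\bit{Uniqueness}]\label{thm:unique}
Let $M$ be a mean and $S$ a sigmoid, and consider~\eqref{eq:general} with $\bs\alpha=0$.
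\begin{enumerate}
\item If $S\ne S_*$, there are arbitrarily large $u$ for which the dynamics split on the path with eight agents.
\item If $M$ is not the midrange, then for every $u>1$ the dynamics split on some tree.
\end{enumerate}
Consequently, the midrange and $S_*$ form the only universal realization of the form~\eqref{eq:general}.
\end{theorem}

All our examples rest on a \emph{reflection argument}. Suppose that the graph has an involutive automorphism $i\mapsto\bar\imath$ with $\alpha_{\bar\imath}=-\alpha_i$. Let $\bs p$ be a subequilibrium with a positive entry and with $p_i+p_{\bar\imath}<0$ for all $i$. Then $q_i=-p_{\bar\imath}$ defines a superequilibrium with a negative entry, and $\bs p\ll\bs q$. By (M2), the dynamics split.

\subsection{The sigmoid}

Assume that for all large $u$ the path with eight agents does not split. We show that $S=S_*$. Write $\psi=S^{-1}$ and $v=u/2$. Fix $m$ and $c$ with $|m|<c<1$, and take $v$ so large that $S(v(c+m))\ge c$ and $\psi(m)<u$. Consider
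\[
\bs p=\big(-u,\,-u,\,-u,\,-u,\;-v(1-m),\;\psi(m),\;v(c+m),\;v(c+m)\big).
\]
The inequality $\Psi_i(\bs p)\ge p_i$ holds for $i\le5$ because $S>-1$. It holds for $i=7,8$ because $S(v(c+m))\ge c>m$. Also $p_8>0$ and $p_i+p_{9-i}<0$ for all $i$. By the reflection argument, the inequality must fail at $i=6$. Applying this conclusion to both $m$ and $-m$, we find that for all large $v$,
\begin{equation}\label{eq:squeeze}
v\big[S(v(c+m))-S(v(1-m))\big]<\psi(m)<v\big[S(v(1+m))-S(v(c-m))\big].
\end{equation}

Take $m>0$ and $c>\max\{m,1-2m\}$. Since $S'$ decreases on $(0,\infty)$, \eqref{eq:squeeze} implies
\[
v^2(c+2m-1)\,S'(v(c+m))<\psi(m)<v^2(1+2m-c)\,S'(v(c-m)).
\]
Letting $v\to\infty$ and then $c\to1$, we obtain
\[
\frac{(1-m)^2\psi(m)}{2m}\le\liminf_{z\to\infty}z^2S'(z)\le\limsup_{z\to\infty}z^2S'(z)\le\frac{(1+m)^2\psi(m)}{2m}.
\]
As $\psi'(0)=1$, letting $m\to0$ shows that $z^2S'(z)\to1/2$. Hence $v[S(vb)-S(va)]\to\frac1{2a}-\frac1{2b}$ for all $a,b>0$. Passing to the limits $v\to\infty$ and $c\to1$ in~\eqref{eq:squeeze} now gives
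\[
\psi(m)=\frac1{2(1-m)}-\frac1{2(1+m)}=\frac m{1-m^2}.
\]
Thus $S=S_*$, which proves (i).

\subsection{The mean}

\subsubsection*{\bit{A standing front}}
For any sigmoid and any $u>1$, there is an odd, strictly increasing sequence $(z_r)_{r\in\mathbb Z}$ with
\begin{equation}\label{eq:standing}
z_r=\frac u2\big(S(z_{r-1})+S(z_{r+1})\big),\qquad \lim_{r\to\pm\infty}z_r=\pm y .
\end{equation}
To construct it, keep $z_0=0$ and iterate the right-hand side on $r\ge1$, starting from the constant $y$. The iterates decrease, and each is nondecreasing in $r$. Choose $n\ge3$ and $\epsilon\in(0,y)$ with $u\cos(\pi/n)S(\epsilon)\ge\epsilon$. The sequence equal to $\epsilon\sin(\pi r/n)$ for $0\le r\le n$, and to $0$ afterwards, is a subequilibrium of the iteration, so it stays below all iterates. The limit therefore has $z_1>0$ and tends to $y$ as $r\to\infty$. Its odd extension solves~\eqref{eq:standing}. If $z_r=z_{r+1}$ for some $r$, subtracting the two equations would give $z_{r-1}=z_{r+2}$, and by induction the sequence would be constant. So it is strictly increasing.

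We fix $r_0$ with $z_{r_0-1}>y_1$. For $0<\delta<z_{r_0-1}-y_1$, put $p_r=z_r-\delta$. The Lipschitz bound $\rho<1$ gives
\begin{equation}\label{eq:tails}
\frac u2\big(S(p_{r-1})+S(p_{r+1})\big)\ge z_r-\rho\delta\ge p_r\qquad\text{for }|r|\ge r_0 .
\end{equation}
For fixed $\delta$ and all large $n$, we also have
\begin{equation}\label{eq:ends}
p_{-n}<-y,\qquad 0<p_n\le uS(p_{n-1}),
\end{equation}
because $uS(y-\delta)>y-\delta$.

\subsubsection*{\bit{A tree that splits}}
Suppose that $M_k$ differs from the midrange at some vector, which is necessarily nonconstant. By affine equivariance, we may assume that this vector has minimum $0$, maximum $1$ and mean larger than $1/2$. Symmetry and monotonicity give
\[
\lambda:=M_k(0,1,\dots,1)>\tfrac12 .
\]
For small $\delta$, it follows that
\begin{equation}\label{eq:biased}
u\big((1-\lambda)S(p_{r-1})+\lambda S(p_{r+1})\big)\ge p_r\qquad\text{for all }r\in\mathbb Z .
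\end{equation}
For $|r|\ge r_0$ this follows from~\eqref{eq:tails}. For the finitely many other $r$, the inequality is strict at $\delta=0$. Fix such a $\delta$, and then $n$ satisfying~\eqref{eq:ends}.

Take two copies of the complete $(k-1)$-ary tree, with levels numbered from $-n$ at the root to $n$ at the leaves, and join the roots. Give the value $p_r$ to level $r$ of the first copy, and the value $p_{-n}$ to the whole second copy. This is a subequilibrium. At the interior levels of the first copy, this is~\eqref{eq:biased}, and at its leaves it is~\eqref{eq:ends}. Every other agent has the smallest value $p_{-n}$, and $uS(p_{-n})\ge p_{-n}$. Finally, $p_r+p_{-n}<0$ for all $r$. The reflection argument, applied to the exchange of the two copies, proves (ii). \oprocend

\subsection{The hypotheses of Theorem~\ref{thm:main}}

The same method shows that two restrictions in Theorem~\ref{thm:main} are unavoidable for every model in the class. On a directed graph, $j\sim i$ means that $i$ listens to $j$.

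\begin{proposition}[\bit{Directed links and conflicting preferences}]\label{prop:limits}
Let $M$ be a mean, $S$ a sigmoid and $u>1$.
\begin{enumerate}
\item The uninformed dynamics split on some strongly connected directed graph.
\item For every $a>0$, the dynamics split on some path, for some preferences with $\|\bs\alpha\|\le a$.
\end{enumerate}
\end{proposition}

\pf
For (i), by Theorem~\ref{thm:unique}(ii) we may assume that $M$ is the midrange. Replace the two trees above by paths with levels $-n,\dots,n$, where $n>r_0$. Let each agent at a level $r\le n-2$ also listen to level $r+2$ of its own copy. For $-n<r\le n-2$, the required inequality becomes $\frac u2(S(p_{r-1})+S(p_{r+2}))\ge p_r$. It follows from~\eqref{eq:tails} when $|r|\ge r_0$, and it is strict at $\delta=0$ otherwise. Level $n-1$ is covered by~\eqref{eq:tails}. The rest of the proof is unchanged.

For (ii), take the path $\{-n,\dots,n\}$ with $\alpha_r=a\operatorname{sgn}r$, and now put
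\[
p_r=z_{r-R}-w_r,\qquad w_r=(u+a)\rho^{\,r},
\]
where the integer $R>r_0$ is so large that $uw_{R-r_0}\le a$. We check that $\bs p$ is a subequilibrium. For $r\le0$, we have $p_r\le-u-a\le\Psi_r(\bs p)$. For $0<r\le R-r_0$, the Lipschitz bound gives
\[
\Psi_r(\bs p)\ge z_{r-R}-\tfrac\rho2(w_{r-1}+w_{r+1})\ge p_r .
\]
For $R-r_0<r<n$, we have $\Psi_r(\bs p)\ge z_{r-R}-uw_{r-1}+a\ge p_r$. As $n\to\infty$, $p_n\to y$ and $\Psi_n(\bs p)\to y+a$, so the last agent is covered, with $p_n>0$, for large $n$. Since $p_r+p_{-r}<z_{r-R}-z_{r+R}<0$, the reflection argument applies. \oprocend

\section{Leadership by a single informed agent}\label{sec:leader}

In animal groups, a small informed minority can guide a large uninformed majority~\cite{Couzin}. With the arithmetic mean, saturation limits this effect. On a large complete graph, one agent cannot reverse a decision however strong its preference, because its contribution to any other agent is at most $u/(N-1)$. The midrange dynamics behave differently.

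\begin{theorem}[\bit{Informed midrange dynamics}]\label{thm:leader}
Consider~\eqref{eq:mid} with $u>1$.
\begin{enumerate}
\item On any connected undirected graph, suppose that $\bs\alpha\ge0$ and that $\alpha_k\ge u-1$ for some agent $k$. Then every trajectory converges to the same equilibrium $\bs x^+$, and $\bs x^+\ge y\one$.
\item For every $0\le a<u-1$ there is a path on which one agent has preference $a$, the others are uninformed, and the trajectory from $-y\one$ satisfies $\bs x(t)\le0$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

\pf
Let $e_i=\liminf_{t\to\infty}x_i(t)$. By (M3), $\bs e\ge-y\one$. Since $\bs\Psi$ is continuous and order preserving, $\bs e\ge\bs\Psi(\bs e)$. If $e_i=-y$, this inequality forces $\alpha_i=0$ and $e_j=-y$ for all $j\sim i$. By connectedness we would reach agent $k$, which is impossible. Hence $\bs e\gg-y\one$.

Put $r_i=\dist(i,k)$ and, for $\phi\in\real$, consider the cone
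\[
p^\phi_i=X(\phi-hr_i).
\]
It is a subequilibrium. An agent $i\ne k$ has a neighbor at distance $r_i-1$ from $k$ and none beyond distance $r_i+1$. So~\eqref{eq:front} gives $\Psi_i(\bs p^\phi)\ge p_i^\phi$, and equality requires a neighbor at distance $r_i+1$. At agent $k$,
\[
X(\phi)-uS_*(X(\phi-h))=\frac y2\big(\tanh(\phi+h)-\tanh(\phi-h)\big)\le y\tanh h=u-1\le\alpha_k .
\]

Suppose that $e_i<y$ for some $i$. Since $\bs p^\phi\to\pm y\one$ as $\phi\to\pm\infty$, there is a largest $\phi$ with $\bs p^\phi\le\bs e$. Among the agents with $p_i^\phi=e_i$, choose one with the largest $r_i$. Then
\[
e_i\ge\Psi_i(\bs e)\ge\Psi_i(\bs p^\phi)\ge p_i^\phi=e_i .
\]
Equality holds throughout, so
\[
\min_{j\sim i}e_j=\min_{j\sim i}p_j^\phi=X\big(\phi-h(r_i+1)\big).
\]
A neighbor $j$ attaining the first minimum has $p_j^\phi=e_j$ and $r_j=r_i+1$, contrary to the choice of $i$. Therefore $\bs e\ge y\one$. The trajectory enters $\{\bs x\ge y_1\one\}$, and (M4) proves (i).

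For (ii), take the path $\{0,\dots,n\}$ with the informed agent at $0$. Since $uS_*(X(h))=u-1$, there is $\lambda\in(0,1)$ with $uS_*(\lambda X(h))\ge a$. Put $q_r=-\lambda X(hr)$. The inequality $\Psi_r(\bs q)\le q_r$ holds at $r=0$ by the choice of $\lambda$. It holds for $0<r<n$ by~\eqref{eq:front}, since $S_*(\lambda z)\ge\lambda S_*(z)$ for $z\ge0$. It holds at $r=n$ for large $n$, since $uS_*(\lambda y)>\lambda y$. As $-y\one\le\bs q\le0$, the claim follows from (M2). \oprocend

In the language of nest site selection, one unopposed scout can overturn the choice of a swarm of any size. It is enough that the value of its site is at least the excess of the social effort over its critical level.

\section{Conclusions and perspectives}\label{sec:conclusions}

Among the dynamics built from a mean and a sigmoid, exactly one reaches almost global unanimity on every connected undirected graph at every effort above the critical one. For that model, the bounds on the decision time and on the admissible preferences depend on the graph only through its diameter, and a sharp condition lets one unopposed agent lead from any location.

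Uniqueness also identifies the price of universality within this class. The agents must respond to the most extreme opinions and ignore how many neighbors hold them. By Theorem~\ref{thm:leader}, the group is then as responsive to one faulty agent as to one well-informed agent. By Proposition~\ref{prop:limits}, its tolerance to conflicting preferences necessarily vanishes as the diameter grows.

Several questions remain. We have not optimized the dependence of the constants on the diameter. We do not know which alternative prevails under large conflicting preferences. It would also be useful to know whether agents with additional states can overcome the two obstructions in Proposition~\ref{prop:limits}, and whether a universal realization exists for three or more alternatives.

\end{document}
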